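# Near-Optimality of Dual Averaging for High-Dimensional Multiagent Saddle-Point Problems When Only the Sum Is Convex-Concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dual averaging solves a Lipschitz saddle-point problem to accuracy $\varepsilon$ in $O(1/\varepsilon^2)$ communication rounds. In Euclidean spaces, later methods need only $O(1/\varepsilon)$ rounds, provided that every local function is convex-concave. We show that this improvement is impossible when the local functions are Lipschitz and only their sum is convex-concave. In dimension polynomial in $1/\varepsilon$, every randomized method then needs $\Omega(\varepsilon^{-2}/\log^8(1/\varepsilon))$ rounds. This holds for two agents minimizing over a Euclidean ball, with unlimited local computation and arbitrary messages of polynomial length. A synchronized form of dual averaging matches the bound up to the logarithmic factor, including its worst-case dependence on a time-varying network. For minimization over convex subsets of high powers of any finite-dimensional convex set, in any norm, the optimal error is likewise the sequential Rademacher rate, up to a logarithmic factor.

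## 1. Introduction

In multiagent optimization, each agent knows one term of the objective, and the main cost is often the number of communication rounds. Distributed dual averaging [1], which builds on [2], has error $O(1/\sqrt R)$ after $R$ rounds. Yuan and Yang [3] study this rate for saddle-point problems on time-varying networks, with approximate projections and stochastic subgradients.

Dual averaging uses the local functions only through the sum of their subgradients. When the agents query a common point, it therefore needs only the global objective to be convex-concave. Methods with error $O(1/R)$ let each agent solve a subproblem, and they use the convexity of every local function. In this paper, we ask whether that assumption is needed for the faster rate. We prove that it is, no matter what the agents compute.

*Literature Review.* For convex Lipschitz local functions, $O(1/\varepsilon)$ rounds suffice on fixed networks [4, 5] and on time-varying networks [6]. The work [7] extends this to stochastic convex-concave problems. Lower bounds of order $1/\varepsilon$ appear in [5, 6, 8] for methods whose iterates obey span-type restrictions. The work [9] bounds the total number of bits for unrestricted methods.

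Convex sums of nonconvex functions are studied under smoothness assumptions in [10, 11]. They arise, for example, when agents hide their objectives by adding functions that sum to zero [10].

Lower bounds of order $1/\varepsilon^2$ are known for parallel algorithms that make polynomially many local oracle queries per round [12, 13]. They do not apply to agents who know their functions completely, since an agent holding the hard function would minimize it alone. To our knowledge, no round lower bound above order $1/\varepsilon$ was known for Lipschitz local functions with a convex sum and unrestricted local computation.

Our contribution has two parts. First, we prove a nearly quadratic lower bound on the Euclidean ball, with the optimal worst-case dependence on the network. Second, we extend it to arbitrary norms, on suitable polytopes. The main new ingredient is a family of convex functions in which exponentially many decoys can be superposed at only a polylogarithmic cost in the Lipschitz constant. We combine it with the depth-dependent offsets of [12], round elimination [14, 15], and the information argument of [16].

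Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

*Notation and Terminology.* The norm $\|\cdot\|$ is Euclidean unless stated otherwise. The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $t_+=\max\{t,0\}$, TV for total variation distance, and $I$ for mutual information in bits.

## 2. Problem Setup

### 2.1. Communication Network Model

There are $N\ge2$ labelled agents and a directed graph $\mathcal G(t)$ for each round $t=0,1,\dots$. In round $t$, an $M$-bit message is sent along each link of $\mathcal G(t)$.

An *$(R,M)$-method* runs for $R$ rounds, after which every agent outputs a feasible point. An agent's messages and output may depend arbitrarily on its entire local function, the messages it has received, and shared randomness.

### 2.2. Multiagent Saddle-Point Problem

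The problem is
$$
\min_{w\in\mathcal W}\max_{z\in\mathcal Z}\ \mathsf L(w,z),\qquad \mathsf L=\frac1N\sum_{i=1}^N\mathsf L^i. \tag{1}
$$
The compact convex set $\mathcal X=\mathcal W\times\mathcal Z\subset\mathbb R^d$ is public, and only agent $i$ knows $\mathsf L^i$. We measure the error by
$$
\operatorname{Gap}(\hat w,\hat z)=\max_{z\in\mathcal Z}\mathsf L(\hat w,z)-\min_{w\in\mathcal W}\mathsf L(w,\hat z).
$$
This dominates the error $|\mathsf L(\hat w,\hat z)-\mathsf L(w^*,z^*)|$ used in [3], where $(w^*,z^*)$ is a saddle point. Our lower bounds use minimization problems, in which $\mathcal Z$ is a single point and the two errors coincide.

## 3. Main Results

### 3.1. The Method and Assumptions

**Assumption 1** (connectivity). There is a known integer $B$ such that the union of $\mathcal G(jB),\dots,\mathcal G((j+1)B-1)$ is strongly connected for every $j\ge0$.

**Assumption 2** (bounded gradients). Each $\mathsf L^i$ is continuously differentiable near $\mathcal X$. For $x\in\mathcal X$, we have $\|x\|\le D$ and $\|\nabla\mathsf L^i(x)\|\le G$.

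**Assumption 3** (global convexity). The average $\mathsf L$ is convex-concave on $\mathcal X$.

**Assumption 4** (stochastic gradients). Conditionally on the past and on the query point, each gradient noise $\phi^i_t$ has mean zero and second moment at most $\Phi^2$.

No smoothness constant is assumed. Differentiability only ensures that local gradients add up correctly. Assumption 4 is used only in Theorem 5.

Throughout, put
$$
\Delta=(N-1)B,\qquad k=\lfloor R/\Delta\rfloor .
$$
Under Assumption 1, a message that is forwarded by everyone who has it reaches a new agent in every window of $B$ rounds, until all have it. Hence all agents can broadcast simultaneously in $\Delta$ rounds.

The synchronized method starts from $\varphi_0=0$. At step $t$, agent 1 computes and broadcasts any $x_t\in\mathcal X$ within distance $\xi_t$ of the projection of $-\varphi_t/\alpha$ onto $\mathcal X$. This is the approximate projection of [3]. The agents then broadcast their noisy gradients and set
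$$
\varphi_{t+1}=\varphi_t+\frac1N\sum_{i=1}^N\big(\mathbf G^i(x_t)+\phi_t^i\big),\qquad \mathbf G^i=(\nabla_w\mathsf L^i,-\nabla_z\mathsf L^i). \tag{2}
$$
After $T$ steps, which take $2\Delta T$ rounds, they output $\hat x=T^{-1}\sum_{t<T}x_t$.

### 3.2. Convergence Results and Lower Bounds

The following estimate is the standard analysis of dual averaging, included for comparison.

**Theorem 5.** *Under Assumptions 1–4, let $G_\Phi=(G^2+\Phi^2)^{1/2}$ and $\alpha=G_\Phi\sqrt T/D$. Then method (2), with real-valued messages, satisfies*
$$
\mathbb E\operatorname{Gap}(\hat x)\le G_\Phi\Big(\frac{2D}{\sqrt T}+\frac1T\sum_{t<T}\xi_t\Big).
$$

Let $\mathcal P_{N,B}$ be the path on $N$ agents whose links work in both directions in the last round of each window, and are absent otherwise. It satisfies Assumption 1. Our main result is as follows.

**Theorem 6.** *Let $R\ge\Delta$, and suppose that*
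$$
d\ge Ck^8\log(dNRM). \tag{3}
$$
*Let $\mathcal X$ be the Euclidean ball of radius $D$ in $\mathbb R^d$. For every $(R,M)$-method on $\mathcal P_{N,B}$ and every agent, there is a minimization problem satisfying Assumptions 2 and 3 on which that agent's output obeys*
$$
\mathbb P\Big(\mathsf L(\hat x)-\min_{\mathcal X}\mathsf L\ \ge\ \frac{c\,GD}{\sqrt k\,\log^4(2k)}\Big)\ge\frac12 . \tag{4}
$$

**Corollary 7.** *Suppose that $R\ge2\Delta$, $M\ge CNd\log(2k)$, and (3) holds. Over all networks and problems in $\mathbb R^d$ satisfying Assumptions 1–3, the minimax expected gap of $(R,M)$-methods lies between*
$$
\frac{c\,GD}{\log^4(2k)}\sqrt{\frac{NB}{R}}\qquad\text{and}\qquad C\,GD\sqrt{\frac{NB}{R}} .
$$

Thus, in high dimension, the round complexity is $NB(GD/\varepsilon)^2$ up to a factor $O(\log^8(GD/\varepsilon))$.

For other geometries, let $K$ be a compact convex set with more than one point in the unit ball of a finite-dimensional normed space $E$. Its sequential Rademacher complexity is
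$$
\mathfrak R_k(K)=\max_{u_1,\dots,u_k}\mathbb E\max_{x\in K}\sum_{t=1}^k\epsilon_t\langle u_t(\epsilon_1,\dots,\epsilon_{t-1}),x\rangle ,
$$
where the $\epsilon_t$ are independent uniform signs and the $u_t$ take values in the dual unit ball. Give $E^n$ the norm $n^{-1}\sum_i\|x_i\|_E$.

**Theorem 8.** *Fix $K,N,B$ and $R\ge\Delta$. Consider minimization over compact convex sets $\mathcal X\subset K^n$, where the local functions are continuously differentiable, their gradients have dual norm at most $G$, and their sum is convex.*

*(a) For every such $\mathcal X$, under Assumption 1, some $(R,M)$-method with $M=O(n)$ has error at most $3G\,\mathfrak R_k(K)/k$.*

*(b) There is $\gamma>0$ such that, for all large $n$, some polytope $\mathcal X\subset K^n$ has the following property. Every $(R,M)$-method on $\mathcal P_{N,B}$ with $M\le e^{\gamma n}$ has worst-case expected error at least*
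$$
\frac{c\,G\,\mathfrak R_k(K)}{k\log^4(2k)} .
$$
*Here $c$ is absolute, while $\gamma$ and the constant in $O(n)$ may depend on the fixed data.*

**Remark 9.** For fixed $N$, $B$, and $R$, condition (3) allows messages of length exponential in $d$. Exchanging Hessians, sketches, or large models of the local functions therefore does not restore the rate $O(1/R)$.

**Remark 10.** Theorem 6 also limits nonlocal oracles for a single convex $G$-Lipschitz function on the ball. Suppose that an algorithm asks $k$ adaptive batches of $m$ linear functionals of norm at most one on $C(\mathcal X)$, and must tolerate errors of size $2^{-m}GD$ in the answers. Two agents can normalize $\mathsf L^i(0)=0$ and simulate each batch in one round with $O(m^2)$ bits. Hence (4) holds for this algorithm whenever $d\ge Ck^8\log(2dkm)$.

## 4. Conclusion

When only the sum of the Lipschitz local functions is convex-concave, the rate $1/\sqrt R$ of dual averaging is optimal in high Euclidean dimension, up to a logarithmic factor. We have not determined whether that factor can be removed, and the exponent in (3) is not optimized. We also leave open the complexity under a fixed bound on the negative curvature of the local functions.

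## Appendix

We first prove four lemmas. Lemmas A.1 and A.2 construct convex functions indexed by the leaves of a tree. Lemmas A.3 and A.4 show how to hide a leaf in the sum of two inputs.

### A.1. A Family of Convex Functions

Fix integers $J\ge1$ and $b\ge2$, and put
$$
\ell=2^J,\qquad C_j=28J+4j\ \ (0\le j\le J),\qquad A=C_J=32J,\qquad \delta=\frac1{8\ell},\qquad \eta=\frac{\delta}{8A}.
$$
Consider the complete $b$-ary tree of depth $\ell$, and write $|\sigma|$ for the depth of a node $\sigma$. A node counts as *below* itself. A leaf $\theta$ is identified with its path from the root.

A *cell* is a pair $(\sigma,j)$, where $\sigma$ is an internal node, $0\le j\le J$, and $2^j$ divides $|\sigma|$. For $j<J$, its *parent cell* is $(\sigma^+,j+1)$, where $\sigma^+$ is the last node on the path to $\sigma$ with depth divisible by $2^{j+1}$. The *subcells* of a cell are its proper descendants under this relation.

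Each cell contains functions, called *pieces*, and each piece *applies* to certain leaves.

- The cell $(\sigma,0)$ contains a piece $P_\tau$ for each child $\tau$ of $\sigma$. It applies to the leaves below $\tau$.
- For $j\ge1$, the cell $(\sigma,j)$ contains a piece $P_{\sigma,\rho}$ for each node $\rho$ lying $2^j$ levels below $\sigma$. It applies to the leaves that are below $\sigma$ but not below $\rho$.

The pieces are *$\lambda$-admissible* on an open convex subset $U$ of a finite-dimensional normed space if they are convex and $\lambda$-Lipschitz on $U$, and for every $x\in U$ there are *masses* $\omega_\sigma\in[0,6\sqrt\ell]$ such that
$$
\omega_\sigma^2\ge\sum_{\tau\text{ child of }\sigma}\omega_\tau^2, \tag{A.1}
$$
$$
P(x)+\delta|\sigma|\le(C_j+1)\omega_\sigma+\eta, \tag{A.2}
$$
$$
P_\tau(x)+\delta|\sigma|\ge C_0\Big(\sum_{\rho\in Q}\omega_\rho^2\Big)^{1/2}-\omega_\tau-\eta, \tag{A.3}
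$$
$$
P_{\sigma,\rho}(x)+\delta|\sigma|\ge C_j\omega_\rho-\omega_\sigma-\eta. \tag{A.4}
$$
In (A.2) and (A.4), the piece belongs to the cell $(\sigma,j)$. In (A.3), $\tau$ is a child of $\sigma$, and $Q$ is any set of at most two other children.

Let $f_\theta$ be the maximum of the pieces that apply to $\theta$. Let $\bar f_\sigma$ be the average of $f_\theta$ over the leaves below $\sigma$. For a real array $a=(a_\tau)$ indexed by the nonroot nodes, define
$$
[a]=\max_\sigma\sum_{\tau\text{ child of }\sigma}|a_\tau|,\qquad F_a=\sum_\tau a_\tau\big(\bar f_\tau-\bar f_{\operatorname{parent}(\tau)}\big).
$$
If $e^\theta$ is the indicator array of the path $\theta$, the sum telescopes:
$$
F_{e^\theta}=f_\theta-\bar f_{\rm root}. \tag{A.5}
$$

**Lemma A.1.** *Let the pieces be $\lambda$-admissible on $U$.*

*(a) For each $x\in U$, at most one leaf has $f_\theta(x)<-1/4$.*

*(b) There is $\Lambda=CJ^3\lambda\ge\lambda$, independent of $b$, such that every $F_a$ is $\Lambda[a]$-Lipschitz on $U$.*

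*Proof.* For (a), let two leaves separate into sibling nodes $\tau$ and $\tau'$. By (A.3),
$$
P_\tau(x)+P_{\tau'}(x)\ge(C_0-1)(\omega_\tau+\omega_{\tau'})-2\eta-2\delta\ell\ge-\tfrac12 .
$$

For (b), it suffices to bound $\nabla F_a(x)$ where all pieces and all $f_\theta$ are differentiable, which is almost everywhere. Fix such an $x$. Rank the pieces by their values at $x$, breaking ties in a fixed order. The highest piece that applies to $\theta$ is *active for $\theta$*, and its gradient equals $\nabla f_\theta(x)$.

Call a piece *active* if it is active for some leaf, and a cell *active* if it contains an active piece. Call a node $\sigma$ *live* if there is an active cell $(\sigma',j)$ with $\sigma'$ below $\sigma$. Ancestors of live nodes are live. By (A.1) and (A.2), every live $\sigma$ has a leaf $\theta$ below it with
$$
f_\theta(x)\le(A+1)\omega_\sigma+\eta-\delta|\sigma|. \tag{A.6}
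$$
Steps 1–4 show that there are $O(J^3)$ active cells. This is clear if the root is the only live node, so assume otherwise in those steps.

*Step 1: live nodes have mass at least $4\eta$.* For a live nonroot $\sigma$, compare (A.6) with the bound (A.3) for $P_\sigma$, taking $Q=\emptyset$. This gives
$$
(A+2)\omega_\sigma\ge\delta-2\eta=(8A-2)\eta,
$$
so $\omega_\sigma\ge4\eta$. The root inherits this bound by (A.1).

*Step 2: the live nodes are covered by $O(J^2)$ paths of nearly constant mass.* Divide the live nodes into classes according to the interval $((1-1/A)^{i+1},(1-1/A)^i]$, $i\in\mathbb Z$, that contains their mass. The masses lie in $[4\eta,6\sqrt\ell]$, so there are $O(J^2)$ classes.

Suppose that one class contains three pairwise incomparable nodes. Let $q$ be their smallest mass and $\sigma$ their last common ancestor. Two or three children of $\sigma$ have one of these nodes below them. Let $\tau$ be such a child of smallest mass, and let $Q$ consist of the others. Then
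$$
\Big(\sum_{\rho\in Q}\omega_\rho^2\Big)^{1/2}\ge\max\{\omega_\tau,\sqrt2\,q\}.
$$
Indeed, if there are three children, each has mass at least $q$. If there are two, one of them has two of the nodes below it, so the heavier child has mass at least $\sqrt2q$ by (A.1).

Since $\sqrt2(C_0-1)\ge A+4$, inequality (A.3) gives
$$
P_\tau(x)\ge(A+4)q-\eta-\delta|\sigma| .
$$
One of the three nodes is below $\tau$, and its mass is at most $qA/(A-1)$. By (A.6), some leaf $\theta$ below $\tau$ therefore satisfies
$$
f_\theta(x)\le(A+3)q+\eta-\delta|\sigma| .
$$
As $q\ge4\eta$, this contradicts $f_\theta\ge P_\tau$.

Thus each class has at most two members with no proper descendant in the class. A class also contains every node between two comparable members. It is therefore covered by two downward paths contained in it.

*Step 3: flat cells.* For $j\ge1$ and $\sigma$ live, call $(\sigma,j)$ *flat* if some $\rho$ lying $2^j$ levels below $\sigma$ has $\omega_\rho\ge(1-1/A)\omega_\sigma$. We claim that the subcells of a flat cell contain at most one active piece in total.

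Let $P$ be a piece of a subcell. By (A.2) and (A.4),
$$
P_{\sigma,\rho}(x)-P(x)\ge\big((C_j-2)-(C_{j-1}+1)\big)\omega_\sigma-2\eta=\omega_\sigma-2\eta>0 .
$$
So $P$ can be active only for leaves below $\rho$. Exactly the same subcell pieces apply to all those leaves, because no subcell extends beyond depth $|\rho|$. Only the highest of these pieces can be active, which proves the claim.

*Step 4: counting cells.* Call $(\sigma,j)$ *exposed* if $\sigma$ is live and the cell has no flat parent. Fix $j$ and one of the paths from Step 2. List the nodes of that path with depth divisible by $2^j$ as $\sigma_1,\dots,\sigma_p$.

For $2\le i\le p-2$, the parent cell of $(\sigma_i,j)$ spans the depths from $\sigma_{i-1}$ to $\sigma_{i+1}$, or from $\sigma_i$ to $\sigma_{i+2}$. It is flat, because these nodes are in one class. Each path thus contributes at most three exposed cells for each $j$, giving $O(J^3)$ exposed cells.

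Starting from an active cell that is not exposed, pass to the parent for as long as the parent is flat. This ends at a flat exposed cell. By Step 3, the number of active cells is at most twice the number of exposed cells.

*Step 5: the gradient bound.* In a cell $(\sigma,j)$ with $j\ge1$, all pieces but one apply to any given leaf below $\sigma$. Hence only its two highest pieces can be active.

Mark the root, the node $\sigma$ of each active cell $(\sigma,j)$, and the parent of $\rho$ for each active piece $P_{\sigma,\rho}$. There are $O(J^3)$ marked nodes. Let $\mathcal T$ be the set of their children.

The last node of $\mathcal T$ on a path $\theta$ determines which active pieces apply to $\theta$, and hence determines $\nabla f_\theta(x)$. Denote this gradient by $\Gamma_\tau$ when that node is $\tau$, and put $\Gamma_\tau=0$ if no leaf has $\tau$ as its last node in $\mathcal T$. Let $g_\tau=\Gamma_\tau-\Gamma_{\tau^-}$, where $\tau^-$ is the nearest proper ancestor of $\tau$ in $\mathcal T$; the second term is zero if there is none. Then
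$$
\nabla f_\theta(x)=\sum_{\tau\in\mathcal T\cap\theta}g_\tau,\qquad \|g_\tau\|_*\le2\lambda .
$$

Expand the averages to write $F_a=\sum_\theta\mu_\theta f_\theta$, and let $\mu_\sigma$ be the total coefficient of the leaves below $\sigma$. Then $\mu_{\rm root}=0$, and for each child $\tau$ of $\sigma$,
$$
\mu_\tau=\frac{\mu_\sigma}{b}+a_\tau-\frac1b\sum_{\tau'\text{ child of }\sigma}a_{\tau'} .
$$
By induction, $|\mu_\sigma|\le4[a]$. The sum of $|\mu_\tau|$ over the children of any node is therefore at most $6[a]$. Hence
$$
\|\nabla F_a(x)\|_*=\Big\|\sum_{\tau\in\mathcal T}\mu_\tau g_\tau\Big\|_*\le CJ^3\lambda[a]. \qquad\square
$$

**Lemma A.2.** *If $d\ge C\ell^8\log b$, there are $4A\sqrt\ell$-admissible pieces on $U=\{x\in\mathbb R^d:\|x\|<2\}$, and points $x^\theta$ in the unit ball with $f_\theta(x^\theta)\le-7/8$.*

*Proof.* Let $s=\lceil32\ell/\eta^2\rceil=O(\ell^3J^2)$. There are fewer than $2b^\ell$ nodes. By Hoeffding's inequality for normalized random sign vectors, there are unit vectors $v_\sigma$ with pairwise inner products at most $1/s$ in absolute value, provided that $d>4s^2\ln(2b^\ell)$. The hypothesis ensures this. The Gram matrix of any $s$ or fewer of these vectors has norm at most 2.

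Define
$$
y_\sigma(x)=2\sqrt\ell\,\langle v_\sigma,x\rangle,\qquad
\omega_\sigma(x)=\max_{\mathcal A}\Big(\sum_{\rho\in\mathcal A}(|y_\rho(x)|-\eta)_+^2\Big)^{1/2},
$$
where $\mathcal A$ ranges over the sets of pairwise incomparable nodes below $\sigma$. The masses are convex, satisfy (A.1), and obey $|y_\sigma|\le\omega_\sigma+\eta$. Define the pieces by
$$
P_\tau=C_0\Big(\sum_{\substack{\rho\text{ child of }\sigma\\ \rho\ne\tau}}\omega_\rho^2\Big)^{1/2}-y_\tau-\delta|\sigma|,\qquad
P_{\sigma,\rho}=C_j\omega_\rho-y_\sigma-\delta|\sigma| .
$$
They are convex and satisfy (A.2)–(A.4).

For $x\in U$, the sum of any $s$ or fewer of the numbers $y_\sigma(x)^2$ is less than $32\ell$. Hence fewer than $s$ nodes have $|y_\sigma(x)|\ge\eta$, and all masses are at most $6\sqrt\ell$. By the Gram bound, the map $x\mapsto((|y_\sigma(x)|-\eta)_+)_\sigma$ is locally $\sqrt{8\ell}$-Lipschitz into Euclidean space, and thus has this Lipschitz constant on $U$. Every piece is therefore Lipschitz with constant $(A+1)\sqrt{8\ell}\le4A\sqrt\ell$.

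Finally, let $x^\theta=(2\sqrt\ell)^{-1}\sum_{\sigma\in\theta}v_\sigma$. The Gram bound gives $\|x^\theta\|\le1$. Each $y_\sigma(x^\theta)$ is within $(\ell+1)/s\le\eta$ of the indicator of $\sigma\in\theta$. All nodes off $\theta$ thus have mass zero at $x^\theta$, and every piece that applies to $\theta$ is at most $-1+\eta$ there. $\square$

### A.2. Hiding a Leaf

Fix an integer $m\ge1$. The *staircase* is the path $(0,0),(0,1),(1,1),(1,2),\dots,(m,m)$. A *close pair* $(s,t)$ is obtained by choosing one of its $2m$ edges uniformly, and then one end of that edge uniformly. The next lemma is a form of the argument of [16] for the $L_\infty$ distance.

**Lemma A.3.** *Let $(s_i,t_i)$, $1\le i\le n$, be independent close pairs. One party holds the $s_i$, and the other holds the $t_i$. Replacing a uniformly chosen pair by $(0,m)$ changes the law of the transcript $\Pi$ of any deterministic $S$-bit protocol by at most $3(8m^2S/n)^{1/4}$ in total variation.*

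*Proof.* Let $\mathcal E$ be the list of chosen edges. The pairs are independent given $\mathcal E$, so
$$
\sum_i I((s_i,t_i);\Pi\mid\mathcal E)\le S .
$$
Fix $i$ and all edges except the $i$th. In each other pair, only one entry remains random, so the parties' remaining inputs are independent. The inputs leading to a given transcript form a product set. Hence the law of $\Pi$, when the $i$th pair is set to $(s,t)$, has the form $p_{st}(\pi)=\alpha_s(\pi)\beta_t(\pi)$.

Let $\zeta$ be the sum of the distances TV between these laws at consecutive points of the staircase. By Pinsker's inequality, an edge whose two laws are at distance $v$ carries information at least $v^2/2$. The Cauchy–Schwarz inequality then gives $\mathbb E\zeta^2\le8m^2S/n$, where we average over $i$ and the other edges.

Write $H(p,p')=\sum_\pi\sqrt{p(\pi)p'(\pi)}$, and recall that $1-H\le\mathrm{TV}\le\sqrt{2(1-H)}$. The arithmetic-geometric mean inequality gives
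$$
H(p_{00},p_{0m})+H(p_{m0},p_{mm})=\sum_\pi(\alpha_0+\alpha_m)\sqrt{\beta_0\beta_m}\ge2H(p_{00},p_{mm})\ge2-2\zeta .
$$
Thus $H(p_{00},p_{0m})\ge1-2\zeta$, and $\mathrm{TV}(p_{00},p_{0m})\le2\sqrt\zeta$. So $p_{0m}$ is within $\min\{1,\zeta+2\sqrt\zeta\}\le3\sqrt\zeta$ of the law at every staircase point. Averaging and applying Jensen's inequality completes the proof. $\square$

**Lemma A.4.** *Given integers $\ell,m,S\ge1$, put*
$$
n_1=64\ell^2S,\qquad n_2=8m^2(S+1)(24\ell n_1)^4,\qquad b=n_1n_2 .
$$
*On the $b$-ary tree of depth $\ell$, there is a finitely supported law of triples $(a,a',\theta)$ with*
$$
[a]\le1,\qquad [a']\le1,\qquad [a+a'-e^\theta]\le1/m \tag{A.7}
$$
*and the following property. Suppose that two parties hold $a$ and $a'$. They send $\ell-1$ alternating messages of prescribed lengths totalling at most $S$ bits, starting with the holder of $a'$. The party whose turn comes next then guesses $\theta$. The guess is correct with probability at most $1/2$.*

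*Proof.* Call the holder of $a$ the *owner*. We define laws $\nu_h$ for depths $h=0,\dots,\ell$, starting from empty arrays.

To sample from $\nu_h$, choose a child $\tau^*$ of the root uniformly. On the children of the root, let $a$ be the indicator of $\tau^*$, and let $a'=0$. Fill in the subtrees independently as follows.

- At $\tau^*$, draw $(\tilde a,\tilde a',\tilde\theta)$ from $\nu_{h-1}$. Give $\tilde a'$ to the owner and $\tilde a$ to the other party, so that their roles are exchanged. Set $\theta=(\tau^*,\tilde\theta)$.
- At each other child $\tau$, draw an independent copy $a^\tau$ of $\tilde a$ and an independent close pair $(s_\tau,t_\tau)$. Give $-(s_\tau/m)a^\tau$ to the owner and $(t_\tau/m)a^\tau$ to the other party.

Since $|s_\tau-t_\tau|\le1$, (A.7) follows by induction.

Let $p_h$ be the best success probability under $\nu_h$ with $h-1$ messages. Randomness does not help, since it can be fixed by averaging. At depth one, $a'=0$, so $p_1=1/b$. We show that $p_h\le p_{h-1}+1/(4\ell)$, which proves the lemma.

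Take an optimal deterministic protocol at depth $h\ge2$. Partition the children of the root into $n_1$ groups of size $n_2$, and let $g^*$ be the group of $\tau^*$. Call $\tau^*$ *special*. In each other group, choose a special child uniformly and replace its close pair by $(0,m)$.

Make these replacements one group at a time. Condition on everything except that group's close pairs and its special child. Then $\theta$ is fixed, and we may append to the transcript one bit recording whether the guess is correct. By Lemma A.3, the replacement changes the success probability by at most
$$
3\big(8m^2(S+1)/n_2\big)^{1/4}=\frac1{8\ell n_1}.
$$
The total loss is at most $1/(8\ell)$.

In the modified law, the positions of the special children and the data at the nonspecial children are independent of $g^*$ and of the samples at the special children. Fix them without reducing the success probability. The first speaker now holds independent copies $a^1,\dots,a^{n_1}$ of $\tilde a$, which are independent of $g^*$. The owner holds only $g^*$ and the array $\tilde a'$ paired with $a^{g^*}$. The first message $Y$ therefore satisfies
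$$
\sum_g I(Y;a^g)\le S .
$$

For each $g$, construct a protocol for $\nu_{h-1}$ as follows. Set $g^*=g$, and draw $Y$ publicly from its marginal law. The holder of $\tilde a$ sets $a^g=\tilde a$ and privately draws the other arrays from their conditional law given $(a^g,Y)$, arbitrarily if that law is undefined. The parties run the remaining $h-2$ messages, starting with the holder of $\tilde a'$, and guess the remaining part of the path.

By Pinsker's inequality, this simulation is within $\sqrt{I(Y;a^g)}$ in total variation of the modified experiment conditioned on $g^*=g$. The average loss over $g$ is at most $\sqrt{S/n_1}=1/(8\ell)$. Hence $p_{h-1}\ge p_h-1/(4\ell)$. $\square$

### A.3. Proofs of the Main Results

**Proof of Theorem 5.** Let $g_t=\varphi_{t+1}-\varphi_t$, and let $\pi_t$ be the exact projection at step $t$. The function $\Psi(\varphi)=\max_{x\in\mathcal X}\{-\langle\varphi,x\rangle-\alpha\|x\|^2/2\}$ satisfies $\Psi(0)\le0$ and, by strong concavity of the maximand,
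$$
\Psi(\varphi_{t+1})\le\Psi(\varphi_t)-\langle g_t,\pi_t\rangle+\frac{\|g_t\|^2}{2\alpha}.
$$
Summing gives, for every $x\in\mathcal X$,
$$
\sum_{t<T}\langle g_t,x_t-x\rangle\le\frac{\alpha D^2}2+\sum_{t<T}\Big(\frac{\|g_t\|^2}{2\alpha}+\xi_t\|g_t\|\Big).
$$
Let $\bar\phi_t$ be the average noise. Assumption 3 gives
$$
T\operatorname{Gap}(\hat x)\le\max_{x\in\mathcal X}\sum_{t<T}\langle g_t-\bar\phi_t,x_t-x\rangle .
$$
Assumption 4 gives $\mathbb E\|g_t\|^2\le G_\Phi^2$, $\mathbb E\langle\bar\phi_t,x_t\rangle=0$, and $\mathbb E\max_x\langle\sum_t\bar\phi_t,x\rangle\le D\Phi\sqrt T$. Substituting $\alpha$ proves the theorem. $\square$

**Proof of Theorem 6.** By scaling, take $D=1$. Let $\ell=2^J$ be the least power of two with $\ell\ge4k+5$. Let $\Lambda=O(\sqrt\ell J^4)$ be the constant of Lemma A.1 for $\lambda=4A\sqrt\ell$. Put
$$
S=2NRM,\qquad r=\frac1{16\Lambda},\qquad m=\lceil64d\Lambda^2\rceil ,
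$$
and take $b$ from Lemma A.4. Then $\log b=O(\log(dNRM))$, so (3) allows us to apply Lemma A.2.

*The local functions.* Let $\mathsf S F(x)$ be the average of $F$ over the ball of radius $r$ about $x$. We have
$$
\nabla\mathsf SF(x)=\frac dr\,\mathbb E\,[F(x+rv)v],
$$
where $v$ is uniform on the unit sphere. Thus, if $F$ is $\kappa$-Lipschitz, then $\mathsf SF$ is $\kappa$-Lipschitz, is within $r\kappa$ of $F$, and has a $(d\kappa/r)$-Lipschitz gradient.

For a triple $(a,a',\theta)$ from Lemma A.4, define
$$
\psi=\mathsf S(F_a+\bar f_{\rm root})+\tfrac18\|x\|^2,\qquad \psi'=\mathsf SF_{a'} .
$$
The first function depends only on $a$, and the second only on $a'$. By Lemma A.1(b), both have gradients of norm at most $3\Lambda$ on the unit ball. With $e=a+a'-e^\theta$, identity (A.5) gives
$$
\psi+\psi'=\mathsf Sf_\theta+\mathsf SF_e+\tfrac18\|x\|^2 .
$$
The function $\mathsf Sf_\theta$ is convex. By (A.7), the gradient of $\mathsf SF_e$ has Lipschitz constant at most $d\Lambda/(rm)\le1/4$, so the last two terms have a convex sum. Hence $\psi+\psi'$ is convex.

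*Decoding.* The function $\mathsf SF_e$ varies by at most $2\Lambda/m\le1/32$ on the unit ball. If $\hat x$ minimizes $\psi+\psi'$ with error less than $1/4$, comparison with $x^\theta$ gives
$$
f_\theta(\hat x)<-\frac78+\frac14+\frac2{16}+\frac1{32}+\frac18<-\frac14 .
$$
By Lemma A.1(a), such a point determines $\theta$.

*The network.* Let $N_0=\lceil N/4\rceil$. Give $G\psi/(3\Lambda)$ to the first $N_0$ agents, $G\psi'/(3\Lambda)$ to the last $N_0$ agents, and zero to the rest. Assumptions 2 and 3 hold. By reflection, we may assume that the designated agent is not in the last group.

The distance between the groups is $h=N-2N_0+1\ge(N-1)/2$. Fewer than $(k+1)(N-1)$ rounds have working links. Divide these rounds into at most $2k+2$ blocks of at most $h$ rounds each.

The holders of $a$ and $a'$ simulate the method block by block. Suppose that both know all messages of earlier blocks. Information moves one link per working round, so a message sent by one group cannot affect a message sent by the other group in the same block. Each party can therefore compute all the messages its group sends in the block. The parties exchange these messages, and then both compute those of the middle agents.

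The simulation uses at most $4k+4\le\ell-1$ alternating messages and at most $S$ bits. We let the holder of $a'$ speak first and pad with empty messages. Since $\ell$ is even, the holder of $a$ makes the guess. That party can compute the designated output and try to decode it.

By Lemma A.4, the output has error at least $1/4$ for $\psi+\psi'$ with probability at least $1/2$. By averaging, this also holds for some fixed triple. The corresponding error for $\mathsf L$ is at least
$$
\frac{N_0}{N}\cdot\frac{G}{3\Lambda}\cdot\frac14\ge\frac{G}{48\Lambda},
$$
which proves (4). $\square$

**Proof of Corollary 7.** The lower bound follows from Theorem 6. For the upper bound, run (2) without noise for $T=\lfloor k/2\rfloor$ steps. Choose $x_t$ from a fixed $D/\sqrt T$-net of $\mathcal X$, and round each gradient to a $G/\sqrt T$-net of the ball of radius $G$. Each vector takes $O(d\log(2k))$ bits, and a message carries at most $N$ vectors. The rounding of gradients adds at most $2GD/\sqrt T$ to the bound of Theorem 5. $\square$

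**Proof of Theorem 8.** Under the pairing $n^{-1}\sum_i\langle u_i,x_i\rangle$, the dual unit ball of $E^n$ is a product of dual unit balls. Hence $\mathfrak R_k(\mathcal X)\le\mathfrak R_k(K)$.

For (a), we use the following result of [17]: the minimax regret of $k$ steps of online linear optimization on $\mathcal X$, with losses in the dual unit ball, is at most $2\mathfrak R_k(\mathcal X)$. Strategies may be taken deterministic, because $\mathcal X$ is convex. All agents run the same nearly optimal strategy on the average gradient, with one broadcast per step, and output the average iterate. By convexity of $\mathsf L$, the error is at most the regret divided by $k$. Rounding each of the $n$ gradient components to a sufficiently fine fixed net gives (a).

For (b), we replace Lemma A.2 and keep $\ell$ as above. Choose $u_1,\dots,u_\ell$ attaining $\mathfrak R_\ell(K)$, with maximizers $x(\epsilon)\in K$. Set $u_t=0$ for $t\notin\{1,\dots,\ell\}$.

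Label the tree by independent random variables as follows. The root carries a uniform shift $i\in\{1-\ell,\dots,\ell-1\}$ and the signs $\epsilon_t$ with $t\le i$. Each nonroot node $\sigma$ carries its own copy of $\epsilon_{i+|\sigma|}$. Each leaf also carries the remaining signs. Using the signs on the relevant path, put
$$
u^\sigma=\epsilon_{i+|\sigma|}\,u_{i+|\sigma|},\qquad x^\theta=x(\epsilon).
$$
If $\sigma\notin\theta$, the sign at $\sigma$ is independent of the other factors, so $\mathbb E\langle u^\sigma,x^\theta\rangle=0$. If $\sigma\in\theta$, the index $i+|\sigma|$ takes each value in $\{1,\dots,\ell\}$ with probability $1/(2\ell-1)$, so
$$
\mathbb E\langle u^\sigma,x^\theta\rangle=q,\qquad q:=\frac{\mathfrak R_\ell(K)}{2\ell-1}.
$$

Concatenate $n$ independent copies of this labelling. Put $y_\sigma=\langle u^\sigma,\cdot\rangle/q$ and $y_{\rm root}=1$. By Hoeffding's inequality, if $n\ge C'\log b$ with $C'$ depending only on $K$ and $\ell$, some outcome has every $y_\sigma(x^\theta)$ within $\eta/(6A)$ of the indicator of $\sigma\in\theta$.

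Let $\mathcal X$ be the convex hull of the $x^\theta$, and let $U$ be its open $q\eta/(6A)$-neighborhood. For each $x\in U$, there is a probability distribution on the leaves whose subtree masses $\omega_\sigma$ satisfy $|y_\sigma(x)-\omega_\sigma|\le\eta/(3A)$. Define
$$
P_\tau=C_0\max_Q\sum_{\rho\in Q}y_\rho-y_\tau-\delta|\sigma|,\qquad
P_{\sigma,\rho}=C_jy_\rho-y_\sigma-\delta|\sigma|,
$$
with $Q$ as in (A.3). Replacing $y$ by $\omega$ changes a piece by at most $\eta$. Thus (A.1)–(A.4) hold, the pieces are $(3A/q)$-admissible, and $f_\theta(x^\theta)\le-7/8$. Lemma A.1 gives $\Lambda=O(J^4/q)$.

Choose a Euclidean norm $|\cdot|$ on $E^n$ with $\|x\|\le|x|\le\beta\|x\|$, where $\|\cdot\|$ now denotes the norm of $E^n$ and $\beta=O(\sqrt n)$. Repeat the proof of Theorem 6 with $d=n\dim E$. Average over $|\cdot|$-balls of radius
$$
r=\min\{1/(16\Lambda),\,q\eta/(12A)\},
$$
use the quadratic term $|x|^2/(8\beta^2)$, and take $m=\lceil4d\beta^2\Lambda/r\rceil$. The gradient, convexity, and decoding estimates hold as before.

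For $M=\lfloor e^{\gamma n}\rfloor$, we have $\log b=O(\gamma n+\log n)$. The condition $n\ge C'\log b$ therefore holds for small $\gamma$ and large $n$. The worst-case expected error is at least $G/(96\Lambda)$. Since $\mathfrak R_\ell(K)\ge\mathfrak R_k(K)$ and $\ell=O(k)$, this proves (b). $\square$
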